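\documentclass[11pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{model}{Model}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\fro}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Exact Recovery of Sparse Nonnegative Weights from Rank-One Mixtures under Low-Rank Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the recovery of $s$-sparse nonnegative weights $x$ from $Y=\sum_{i=1}^N x_ia_ia_i^*+E$, where the $a_i\in\C^n$ are known subgaussian vectors. Jaensch and Jung bounded the error of nonnegative least squares by a multiple of the Frobenius norm of $E$. We show that minimizing the nuclear norm of the residual, still without a tuning parameter, gives their guarantee with $E$ replaced by $E-J$. Here $J$ is any Hermitian matrix whose range has at most a small constant correlation with each $a_i$. It is unknown to the decoder, can be arbitrarily large, and can have rank proportional to $n$. If $E$ is independent of the $a_i$, its largest $(1/2-\eta)n$ singular values do not enter the $\ell^1$-error bound, and the fraction $1/2$ is sharp for this program. If nothing is assumed about $E$, the influence of its $r$ largest singular values is damped by $e^{-ck/r}$ outside $k$ coordinates. The dependence of the uniform bounds on the remaining noise is optimal among all decoders, up to constants.
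\end{abstract}

\section{Introduction}

Convex programs for sparse recovery usually contain a parameter that must be matched to the noise. For nonnegative signals and suitably biased measurements, the sign constraint can replace this parameter \cite{SH,Mei,KJ}. Jaensch and Jung \cite{JJ} developed this principle for matrix observations and arbitrary residual norms. For mixtures of subgaussian rank-one matrices, they deduced a uniform guarantee for nonnegative least squares (NNLS). Closely related results concern spherical vectors \cite{FHJC} and the restricted isometry property of self Khatri--Rao products \cite{FJ}. Deterministic vectors that allow about $n^2/2$ nonzero weights are also known, although their robustness constants can be very small \cite{ZJC}.

The guarantees for rank-one mixtures in \cite{JJ,FHJC,ZJC} all depend on the full size of the perturbation. A single strong component $uu^*$ with unknown $u$ makes them void. We show that a parameter-free program can remove a number of such components proportional to $n$, exactly and at any power, while recovering far more than $n$ weights.

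The vector analogue is the correction of sparse errors by an $\ell^1$ residual \cite{CT}, which was combined with nonnegativity in \cite{PBJ}. Low-rank and sparse components can be separated in other measurement models \cite{CSPW,CLMW,MMG,MT}, using a weight between two penalties or prior knowledge of one of them. Our program uses neither. An additional difficulty is that the atoms $a_ia_i^*$ have low rank themselves.

Several tools are borrowed. The use of the trace to control the $\ell^1$-norm comes from \cite{KJ,JJ}, and the block inequality for the nuclear norm is standard in low-rank recovery \cite{RXH}. We treat sparse and spread vectors separately as in \cite{RV08}, and use Maurey's empirical method in the manner of \cite{Oli,LM}. We also use nets of low-rank matrices \cite{CP}, an inexact dual certificate \cite{Gro}, and the restricted isometry theorem of \cite{ALPT}.

\section{Main Results}

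Let $a_1,\dots,a_N\in\C^n$ and $A_i=a_ia_i^*$. We observe
\[
Y=\A(x)+E,\qquad \A(x)=\sum_{i=1}^N x_iA_i,\qquad x\ge0 .
\]
We take $E$ to be Hermitian. Passing to the Hermitian part of $Y$ does not increase the Frobenius or nuclear norm of $E$, and it does not change NNLS. Among the programs introduced in \cite{JJ}, we choose
\begin{equation}\label{eq:prog}
x^\sharp\in\arg\min_{z\ge0}\|\A(z)-Y\|_* .
\end{equation}
All statements apply to every minimizer.

The singular values of a matrix $X$ are $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$, and
\[
\|X\|_*=\sum_j\lambda_j(X),\qquad
\|X\|_{(r)}=\sum_{j\le r}\lambda_j(X),\qquad
\sigma_r(X)_*=\sum_{j>r}\lambda_j(X).
\]
We write $\langle X,Z\rangle=\re\tr(X^*Z)$, and $\sigma_s(x)_1$ for the $\ell^1$-distance of $x$ from the $s$-sparse vectors. All projections are orthogonal. The traceless part of $\A(v)$ is
\[
\A_0(v)=\sum_i v_iX_i,\qquad X_i=A_i-\frac{\|a_i\|_2^2}{n}\Id .
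\]
Put $h=\lfloor n/120\rfloor$. We split each $v\in\R^N$ as $v=v'+v''$, where $v'$ keeps $h$ entries of largest modulus. For a given $s$, set
\[
\Phi(v)=n\|v'\|_1+n^{3/2}\Big(\|v''\|_2+\frac{\|v\|_1}{\sqrt s}\Big),
\qquad
\omega(x)=\frac{n^{3/2}}{\sqrt s}\,\sigma_s(x)_1 .
\]

\begin{defi}\label{def:nsp}
The map $\A$ has the \emph{nuclear nullspace property} of order $(s,r_0)$ with constant $\kappa\ge1$ if
\begin{align}
0.9n\le\|a_i\|_2^2&\le1.1n &&\text{for all } i,\label{eq:norms}\\
\Phi(v)&\le\kappa\big(\|\A(v)\|_*+\omega(x)\big) &&\text{whenever } x\ge0,\ x+v\ge0,\label{eq:lower}\\
\|\A_0(v)\|_{(r_0)}&\le\kappa n\sqrt{r_0}\big(\|v\|_2+\|v\|_1/\sqrt s\big) &&\text{for all } v.\label{eq:upper}
\end{align}
\end{defi}

\begin{defi}
A projection $P$ is \emph{$\mu$-incoherent on} $S\subseteq[N]$ if $\|Pa_i\|_2\le\mu\|a_i\|_2$ for all $i\in S$. A Hermitian matrix is \emph{$\mu$-incoherent} if the projection onto its range is $\mu$-incoherent on $[N]$.
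\end{defi}

The first result is deterministic. It applies in particular to $v=x^\sharp-x$ and is proved in Section~\ref{sec:generic}.

\begin{thm}\label{thm:generic}
Let $\A$ satisfy Definition~\ref{def:nsp}, where $r_0\le4\mu^2n$ and $\mu=1/(100\kappa^2)$. Suppose that $x\ge0$, $x+v\ge0$ and $\|E-\A(v)\|_*\le\|E\|_*$. Let $P$ be a projection of rank at most $r_0$ that is $\mu$-incoherent on the support of $v$. Then every Hermitian $J=PJP$ satisfies
\[
\|\A(v)\|_*\le3\|E-J\|_*+\omega(x),\qquad
\Phi(v)\le3\kappa\big(\|E-J\|_*+\omega(x)\big).
\]
\end{thm}

The remaining results concern the random model of \cite{JJ}.

\begin{model}\label{model}
The real and imaginary parts of all entries of $a_1,\dots,a_N$ are independent. They have mean zero, variance $1/2$ and subgaussian norm at most $\psi_2$.
\end{model}

From now on $c,C>0$ denote constants that depend only on $\psi_2$ and may change between occurrences. We assume throughout that
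\[
N\ge n^2,\qquad n\ge C\log N,\qquad\text{and we put}\quad L=\log(eN/n^2).
\]
``With high probability'' means with probability at least $1-e^{-cn}$.

Up to constants, \cite[Theorem 2]{JJ} says the following. If $s\le cn^2/L^2$, then with high probability the NNLS solution $x^{\rm LS}$ satisfies
\begin{equation}\label{eq:JJ}
\|x^{\rm LS}-x\|_p\le\frac{C}{s^{1-1/p}}\Big(\sigma_s(x)_1+\frac{\sqrt{s+n}}{n}\|E\|_\fro\Big)
\end{equation}
for all $x\ge0$, all $E$ and all $p\in[1,2]$. Our main theorem strengthens this guarantee.

\begin{thm}\label{thm:main}
There is $\mu=\mu(\psi_2)>0$ such that, under Model~\ref{model}, the following holds with high probability. For all $1\le s\le cn^2/L$, all $x\ge0$, all $E$ and all $\mu$-incoherent $J$, the solution of \eqref{eq:prog} satisfies
\begin{align}
\|x^\sharp-x\|_1&\le C\Delta,\qquad\text{where}\quad
\Delta=\sigma_s(x)_1+\frac{\sqrt{s+n}}{n^{3/2}}\|E-J\|_*,\label{eq:l1}\\
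\|x^\sharp-x\|_2&\le C\Big(\frac1{\sqrt{s+n}}+\frac Ln\Big)\Delta+C\frac{\|E-J\|_\fro}{n}.\label{eq:l2}
\end{align}
On the same event, NNLS satisfies both bounds with $J=0$ and with $\sqrt n\|E\|_\fro$ in place of $\|E\|_*$.
\end{thm}

For $s\le cn^2/L^2$, use $\|E-J\|_*\le\sqrt n\|E-J\|_\fro$ and interpolate between $p=1$ and $p=2$. This gives
\begin{equation}\label{eq:compare}
\|x^\sharp-x\|_p\le\frac{C}{s^{1-1/p}}\Big(\sigma_s(x)_1+\frac{\sqrt{s+n}}{n}\,
\inf_{J\ \mu\text{-incoherent}}\|E-J\|_\fro\Big).
\end{equation}
The choice $J=0$ is the bound \eqref{eq:JJ}. The choice $J=E$ shows that sparse weights are recovered \emph{exactly} under every incoherent perturbation, even one that depends on $x$ and on the $a_i$.

Incoherence is a mild condition. By \eqref{eq:HW} and a union bound, any fixed subspace of dimension at most $\mu^2n/2$ is $\mu$-incoherent with high probability. The matrices supported on such a subspace can have of order $n^2$ free parameters. We have not optimized $\mu$ or the other constants.

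Incoherence cannot simply be dropped. A perturbation $\sum_{i\in S}t_iA_i$ with $t_i>0$ has rank at most $|S|$, and no decoder can distinguish it from a change of $|S|$ weights. The next theorem shows that the damage done by an arbitrary low-rank perturbation is nevertheless concentrated on few coordinates.

\begin{thm}\label{thm:adv}
Under Model~\ref{model}, the following holds with high probability. For all $1\le s\le cn^2/L$, all $x\ge0$, all $E$ and all integers $1\le r\le k\le\min\{cn,\,nr/\log N\}$,
\[
\sigma_k(x^\sharp-x)_1\le C\sigma_s(x)_1+C\frac{\sqrt{s+n}}{n^{3/2}}\Big(\sigma_r(E)_*+e^{-ck/r}\|E\|_*\Big).
\]
\end{thm}

For perturbations that do not depend on the $a_i$, we can identify the critical rank fraction.

\begin{thm}\label{thm:half}
For each $\eta\in(0,1/2)$ there are $c_\eta,C_\eta>0$, depending also on $\psi_2$, with the following property. Assume Model~\ref{model}, $n\ge C_\eta\log N$ and $1\le s\le c_\eta n^2/L$. Each of the following statements holds with probability at least $1-e^{-c_\eta n}$.
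\begin{enumerate}
\item If $E$ is independent of the $a_i$ and $r\le(1/2-\eta)n$, then for all $x\ge0$,
\[
\|x^\sharp-x\|_1\le C\sigma_s(x)_1+\frac{C\sqrt{s+n}}{\eta\,n^{3/2}}\,\sigma_r(E)_* .
\]
\item If $E$ is a fixed projection of rank at least $(1/2+\eta)n$, then no $x\ge0$ solves \eqref{eq:prog} for its own observation $Y=\A(x)+E$.
\end{enumerate}
\end{thm}

Theorems~\ref{thm:main}--\ref{thm:half} are proved in Section~\ref{sec:random}. In Section~\ref{sec:opt} we show that no decoder has a better worst-case noise factor than \eqref{eq:l1} and \eqref{eq:l2}, up to constants. This includes the term $L/n$.

\subsection{Motivating Application}

In covariance-based activity detection \cite{FHJC,JJ}, $a_i$ is the pilot sequence of device $i$ and $x_i$ is its received power. Suppose that $r$ further transmitters send unregistered sequences $u_1,\dots,u_r$, for example from a neighbouring network. With uncorrelated fading, the covariance of the received signal, after subtraction of the noise floor, is
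\[
\A(x)+J,\qquad J=\sum_{l\le r}u_lu_l^* .
\]
If the $u_l$ are independent of the pilots, Theorem~\ref{thm:half} recovers $x$ exactly from this matrix for $r\le(1/2-\eta)n$. The receiver needs neither the number of interferers, nor their sequences, nor their powers. Theorem~\ref{thm:adv} covers interferers that know the pilots.

NNLS has no such property. If the $a_i$ span $\C^n$ and $J\succeq0$ is nonzero, then $a_i^*Ja_i>0$ for some $i$. A small increase of $x_i$ then lowers the Frobenius residual, so $x$ is not an NNLS solution.

\section{Generic Recovery Guarantee via the Nuclear Nullspace Property}\label{sec:generic}

The idea is to show that an incoherent projection captures only a small part of the nuclear norm of $\A(v)$. Incoherence handles the large entries of $v$, and \eqref{eq:upper} handles the others.

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Write $W=\A(v)$, $F=E-J$, $Q=\Id-P$ and $\omega=\omega(x)$. The hypothesis gives $\|J-W\|_*\le\|J\|_*+2\|F\|_*$. Deleting off-diagonal blocks does not increase the nuclear norm, so
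\begin{equation}\label{eq:pinch}
\|J-PWP\|_*+\|QWQ\|_*\le\|J\|_*+2\|F\|_* .
\end{equation}
Hence $\|QWQ\|_*\le\|PWP\|_*+2\|F\|_*$. Since $W=PW+QWP+QWQ$ is Hermitian, we obtain
\begin{equation}\label{eq:cone}
\|W\|_*\le2\|F\|_*+3\|PW\|_* .
\end{equation}

Now decompose $W=\A(v')+\A_0(v'')+\tau\Id$. Here
\[
n|\tau|=|\tr\A(v'')|\le\|W\|_*+1.1n\|v'\|_1 .
\]
On the support of $v$ we have $\|PA_i\|_*=\|Pa_i\|_2\|a_i\|_2\le1.1\mu n$. Also $\|PX\|_*\le\|X\|_{(r_0)}$ for every $X$. Using \eqref{eq:upper}, $r_0\le4\mu^2n$ and then \eqref{eq:lower}, we find
\begin{align*}
\|PW\|_*&\le(1.1\mu+4.4\mu^2)n\|v'\|_1+2\kappa\mu n^{3/2}\big(\|v''\|_2+\|v\|_1/\sqrt s\big)+4\mu^2\|W\|_*\\
&\le2\kappa\mu\,\Phi(v)+4\mu^2\|W\|_*\\
&\le0.03\,(\|W\|_*+\omega).
\end{align*}
Inserting this in \eqref{eq:cone} proves the first claim. The second follows from \eqref{eq:lower}.
\end{proof}

Theorem~\ref{thm:generic} controls the large entries of the error only in $\ell^1$. Using this as an $\ell^2$-bound could lose a factor $\sqrt n$ against \eqref{eq:JJ}. The optimality conditions of \eqref{eq:prog} avoid that loss.

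\begin{lem}\label{lem:kkt}
Assume \eqref{eq:norms}, and let $J$ be $\mu$-incoherent with $\mu\le1/100$. Let $u$ be the restriction of $v=x^\sharp-x$ to a set of indices, and suppose that
\begin{equation}\label{eq:gram}
\sum_{i\ne j}|u_iu_j|\,|a_i^*a_j|^2\le10^{-6}n^2\|u\|_2^2 .
\end{equation}
Then $n\|u\|_2\le5\|E-J-\A(v-u)\|_\fro$.
\end{lem}

\begin{proof}
Put $\beta=n\|u\|_2$, $B=\A(u)$ and $\tilde B=\A(|u|)$. By \eqref{eq:norms} and \eqref{eq:gram},
\[
0.89\beta\le\|B\|_\fro\le\|\tilde B\|_\fro\le1.2\beta .
\]
Let $T$ have columns $|u_i|^{1/2}a_i$ for $u_i\ne0$, and let $\Sigma$ be the diagonal matrix of the corresponding signs. Then $B=T\Sigma T^*$ and $\tilde B=TT^*$. Write $T^*T=D+G$, where $D$ is the diagonal part. Condition \eqref{eq:gram} says that $\|G\|_\fro\le10^{-3}\beta$. H\"older's inequality for Schatten norms, with exponents $4,2,4$, gives
\begin{equation}\label{eq:holder}
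\|TG'T^*\|_*\le\|\tilde B\|_\fro\|G'\|_\fro\le0.0012\beta^2
\qquad\text{for } G'\in\{G,\Sigma G,\Sigma G\Sigma\}.
\end{equation}

Let $P$ project onto the range of $J$, and put $Q=\Id-P$. We have $B^2=TDT^*+T\Sigma G\Sigma T^*$ and $\tilde B^2=TDT^*+TGT^*$. Moreover,
\[
\tr(PTDT^*)=\sum_iu_i^2\|a_i\|_2^2\|Pa_i\|_2^2\le1.21\mu^2\beta^2 .
\]
By \eqref{eq:holder}, both $\|PB\|_\fro$ and $\|P\tilde B\|_\fro$ are therefore at most $0.05\beta$. Thus
\begin{equation}\label{eq:compress}
\|B-QBQ\|_\fro\le0.1\beta,\qquad\|\tilde B-Q\tilde BQ\|_\fro\le0.1\beta .
\end{equation}

Let $R=E-\A(v)$ be the residual. By optimality, there is a Hermitian subgradient $Z$ of the nuclear norm at $R$ such that $\langle Z,\A(z-x^\sharp)\rangle\le0$ for all $z\ge0$. As a subgradient, it satisfies $\|Z\|_\op\le1$ and $ZR=|R|$. The choice $z=x^\sharp-v_ie_i$ gives $v_i\,a_i^*Za_i\ge0$ for every $i$. Since
\[
B\tilde B=\sum_iu_i|u_i|\,\|a_i\|_2^2A_i+T\Sigma GT^*,
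\]
it follows from \eqref{eq:holder} that
\begin{equation}\label{eq:sign}
\re\tr(ZB\tilde B)\ge-0.0012\beta^2 .
\end{equation}

Let $R_\pm\succeq0$ be the positive and negative parts of $R$. Because $\tilde B\pm B\succeq0$,
\[
\tr(ZRQ\tilde BQ)+\tr(RQBQ)=\tr\big(R_+Q(\tilde B+B)Q\big)+\tr\big(R_-Q(\tilde B-B)Q\big)\ge0 .
\]
Put $F=E-J-\A(v-u)$. As $JQ=0$, we have $RQ=(F-B)Q$. The last inequality therefore implies
\[
\|QBQ\|_\fro^2+\re\tr(ZBQ\tilde BQ)\le2.4\beta\|F\|_\fro .
\]
By \eqref{eq:compress} and \eqref{eq:sign}, the left side is at least $(0.79^2-0.12-0.0012)\beta^2\ge\beta^2/2$.
\end{proof}

\section{The Rank-One Subgaussian Case}\label{sec:random}

We now verify Definition~\ref{def:nsp} for Model~\ref{model}. We prove the lower bound for $Q\A(\cdot)Q$, where $Q$ is any \emph{fixed} projection of rank $d\ge n/2$. Theorems~\ref{thm:main} and~\ref{thm:adv} need only $Q=\Id$.

The assumption $n\ge C\log N$ lets us absorb polynomial factors in $N$ into probabilities of the form $e^{-cn}$. We also use the elementary estimate
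\begin{equation}\label{eq:entropy}
k\log(3eN/k)\le\gamma\big(2+\log(3/\gamma)\big)n^2
\qquad\text{for } 1\le k\le\gamma n^2/L,\quad 0<\gamma\le1 .
\end{equation}
It follows from monotonicity in $k$ and $\log L\le L$. The factor in front of $n^2$ tends to zero with $\gamma$.

\subsection{The $\mathcal M^+$-Criterion}

By the Hanson--Wright inequality \eqref{eq:HW} and a union bound, with high probability \eqref{eq:norms} holds and
\begin{equation}\label{eq:Qnorms}
0.9d\le\|Qa_i\|_2^2\le1.1d\qquad\text{for all } i .
\end{equation}
We include these two properties in every high-probability event below. In the terminology of \cite{JJ}, $Q$ certifies the $\mathcal M^+$-criterion.

\begin{lem}\label{lem:M}
Assume \eqref{eq:Qnorms}. Let $x\ge0$ and $x+v\ge0$, and let $S$ index $s$ largest entries of $x$. Then
\[
0.9\|v\|_1\le2\|v_S\|_1+2\sigma_s(x)_1+\frac2n\|Q\A(v)Q\|_* .
\]
\end{lem}

\begin{proof}
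The positive and negative parts of $v$ satisfy $0.9\|v_+\|_1-1.1\|v_-\|_1\le\tr(Q\A(v)Q)/d$. Add $2\|v_-\|_1$ to both sides. Since $v\ge-x$, we have $\|v_-\|_1\le\|v_S\|_1+\sigma_s(x)_1$.
\end{proof}

\subsection{The Nuclear Nullspace Property}

We begin with the upper bound. Its constant must not depend on the rank.

\begin{lem}\label{lem:upper}
With high probability,
\[
\|\A_0(v)\|_{(r)}\le Cn\sqrt r\,\big(\|v\|_2+\|v\|_1/\sqrt s\big)
\]
for all $v\in\R^N$ and all $r\in[n]$, $s\in[N]$ with $s\log(eN/s)\le nr$.
\end{lem}

\begin{proof}
Fix $Z\in\C^{n\times n}$ with $\|Z\|_\op\le1$, and set
\[
\xi_i=|\langle Z,X_i\rangle|\,\mathbf 1\{\|a_i\|_2^2\le1.1n\}.
\]
We have $\langle Z,X_i\rangle=\re a_i^*Z_0a_i$, where $Z_0$ is the traceless part of $Z$. Since $\|Z_0\|_\op\le2$ and $\|Z_0\|_\fro^2\le n$, we get $\xi_i\le2.2n$, and \eqref{eq:HW} yields
\begin{equation}\label{eq:xi}
\PP[\xi_i>t]\le4e^{-ct^2/n}\qquad\text{for all } t\ge0 .
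\end{equation}
Hence $\E\exp(c\xi_i^2/n)\le2$ for a smaller $c$. Let $\|\xi\|_{[s]}$ be the Euclidean norm of the $s$ largest $\xi_i$. Independence and a union bound over subsets give
\begin{equation}\label{eq:top}
\PP\big[\|\xi\|_{[s]}^2>tn\big]\le(2eN/s)^se^{-ct}.
\end{equation}
All other $\xi_i$ are at most $\|\xi\|_{[s]}/\sqrt s$. On the event \eqref{eq:norms}, it follows that
\begin{equation}\label{eq:pair}
|\langle Z,\A_0(v)\rangle|\le\|\xi\|_{[s]}\big(\|v\|_2+\|v\|_1/\sqrt s\big)\qquad\text{for all } v .
\end{equation}

The norm $\|X\|_{(r)}$ is the maximum of $\langle Z,X\rangle$ over contractions $Z$ of rank at most $r$. These have a $1/4$-net $\mathcal N$ in operator norm with at most $17^{4nr}$ elements (Appendix~\ref{app:tools}). A difference of two such matrices has rank at most $2r$, so
\[
\|X\|_{(r)}\le\max_{Z\in\mathcal N}\langle Z,X\rangle+\tfrac14\|X\|_{(2r)}
\le\max_{Z\in\mathcal N}\langle Z,X\rangle+\tfrac12\|X\|_{(r)} .
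\]
Apply \eqref{eq:top} with $t=Cnr$, and take a union bound over $\mathcal N$, $r$ and $s$.
\end{proof}

The next two lemmas bound the nuclear norm from below, first in terms of the spread part of a vector and then for very sparse vectors.

\begin{lem}\label{lem:tail}
Let $K=\lfloor c_1n^2/L\rfloor$ with a sufficiently small $c_1=c_1(\psi_2)>0$. With high probability, all $v\in\R^N$ satisfy
\[
\|v''\|_2\le Cn^{-3/2}\|Q\A(v)Q\|_*+C\|v\|_1/\sqrt K .
\]
\end{lem}

\begin{proof}
Let $\mathcal U$ be the set of averages of $K$ vectors from $\{\pm e_1,\dots,\pm e_N\}$, with repetitions allowed. Then
\[
|\mathcal U|\le\binom{2N+K-1}{K}\le(3eN/K)^K .
\]
By \eqref{eq:entropy} and the small-ball estimate of Lemma~\ref{lem:small} in Appendix~\ref{app:small}, with high probability
\[
\|u''\|_2\le Cn^{-3/2}\|Q\A(u)Q\|_*\qquad\text{for all } u\in\mathcal U .
\]
Fix vectors $a_i$ for which this and \eqref{eq:norms} hold, and let $\|v\|_1=1$. Draw $K$ independent vectors, each equal to $\sgn(v_i)e_i$ with probability $|v_i|$. Their average $u\in\mathcal U$ has mean $v$, and
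\[
\E\big[\|u-v\|_2^2+n^{-2}\|\A(u-v)\|_\fro^2\big]\le3/K .
\]
Choose a realization $u$ for which the bracket is at most $3/K$. Then $\|Q\A(u-v)Q\|_*\le n^{3/2}\sqrt{3/K}$. Since $\|v''\|_2$ is the Euclidean distance of $v$ from the $h$-sparse vectors, we also have $\|v''\|_2\le\|u''\|_2+\sqrt{3/K}$. The claim follows by the triangle inequality and homogeneity.
\end{proof}

\begin{lem}\label{lem:head}
With high probability, $\|Q\A(u)Q\|_*\ge0.4n\|u\|_1$ for all $h$-sparse $u$.
\end{lem}

\begin{proof}
Put $b_i=Qa_i$. Consider distinct indices $i_1,\dots,i_m$ with $m\le h$. Let $\Pi_j$ project onto the span of $b_{i_1},\dots,b_{i_{j-1}}$, and set
\[
\zeta_j=\|\Pi_jb_{i_j}\|_2^2=\|\Pi_ja_{i_j}\|_2^2 .
\]
Conditionally on the preceding vectors, \eqref{eq:HW} gives $\PP[\zeta_j>2h+t]\le4e^{-ct}$. The conditional expectation of $\exp(c(\zeta_j-2h)/2)$ is therefore at most $5$, and
\[
\PP\Big[\sum_{j\le m}\zeta_j>3hm\Big]\le(5e^{-ch/2})^m .
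\]
There are at most $N^m$ tuples of length $m$. So, with high probability, $\sum_{j\le m}\zeta_j\le3hm$ for every tuple of every length $m\le h$.

Given $u$, list its support as $i_1,i_2,\dots$ in order of decreasing modulus. Summation by parts gives $\sum_j|u_{i_j}|\zeta_j\le3h\|u\|_1$. Let $q_j$ be the normalization of $(\Id-\Pi_j)b_{i_j}$, or zero if this vector vanishes. The $q_j$ are orthogonal, so
\[
Z=\sum_j\sgn(u_{i_j})q_jq_j^*
\]
is a contraction. We have $q_l^*b_{i_j}=0$ for $l>j$, while
\[
|q_j^*b_{i_j}|^2=\|b_{i_j}\|_2^2-\zeta_j,\qquad\sum_{l<j}|q_l^*b_{i_j}|^2=\zeta_j .
\]
Together with \eqref{eq:Qnorms} this gives
\[
\|Q\A(u)Q\|_*\ge\langle Z,Q\A(u)Q\rangle\ge\sum_j|u_{i_j}|\big(\|b_{i_j}\|_2^2-2\zeta_j\big)\ge(0.45n-6h)\|u\|_1 .\qedhere
\]
\end{proof}

\begin{thm}\label{thm:nsp}
There is $\kappa=\kappa(\psi_2)\ge1$ such that, for each fixed projection $Q$ of rank at least $n/2$, with high probability
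\[
\Phi(v)\le\kappa\big(\|Q\A(v)Q\|_*+\omega(x)\big)
\]
for all $n\le s\le cn^2/L$ and all $x,v$ with $x\ge0$ and $x+v\ge0$.
\end{thm}

\begin{proof}
Write $Q\A(v)Q=X+\tau Q+Q\A_0(v'')Q$, where $X=Q\A(v')Q$ and $\tau\in\R$. The rank of $X$ is at most $h\le d/2$. Hence
\[
\|X+\tau Q\|_*\ge\|X\|_*-h|\tau|+(d-h)|\tau|\ge\|X\|_* .
\]
Lemma~\ref{lem:head}, and Lemma~\ref{lem:upper} with $(r,s)=(n,K)$, now give
\[
0.4n\|v'\|_1\le\|Q\A(v)Q\|_*+Cn^{3/2}\big(\|v''\|_2+\|v\|_1/\sqrt K\big).
\]
Combining this with Lemma~\ref{lem:tail}, we obtain
\begin{equation}\label{eq:master}
n\|v'\|_1+n^{3/2}\|v''\|_2\le C\|Q\A(v)Q\|_*+Cn^{3/2}\|v\|_1/\sqrt K .
\end{equation}
If $|S|\le s$ and $n\le s\le cK$ with $c$ small, then \eqref{eq:master} implies
\[
\|v_S\|_1\le\|v'\|_1+\sqrt s\|v''\|_2\le C\frac{\sqrt s}{n^{3/2}}\|Q\A(v)Q\|_*+\tfrac14\|v\|_1 .
\]
By Lemma~\ref{lem:M}, it follows that $n^{3/2}\|v\|_1/\sqrt s\le C(\|Q\A(v)Q\|_*+\omega(x))$. Since $s\le K$, this also bounds the right side of \eqref{eq:master}.
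\end{proof}

\subsection{Proofs of the Main Recovery Guarantees}

Since $n\ge C\log N$, we may replace $s$ by $s+n$ after adjusting constants. We therefore assume $s\ge n$.

The constants are fixed in the following order. First take $\kappa$ at least as large as the constants in Theorem~\ref{thm:nsp} and Lemma~\ref{lem:upper}. Next put $\mu=1/(100\kappa^2)$ and $r_0=\lfloor4\mu^2n\rfloor$. Finally, use \eqref{eq:entropy} to choose $c$ so that $s\le cn^2/L$ implies $s\log(eN/s)\le nr_0$. With high probability, $\A$ then has the nuclear nullspace property of order $(s,r_0)$ with constant $\kappa$, for all $n\le s\le cn^2/L$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We add two further events of high probability, both justified in Appendix~\ref{app:tools}. The first is $N^{-1}\sum_iA_i\succeq\frac12\Id$. The second is
\begin{equation}\label{eq:rip}
\big|\|\A_0(u)\|_\fro^2-n^2\|u\|_2^2\big|\le\delta n^2\|u\|_2^2\qquad\text{for all $k_0$-sparse } u,
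\end{equation}
where $\delta=10^{-7}$ and $k_0=\lfloor cn^2/L^2\rfloor\ge1$. Cut an arbitrary vector $w$ into blocks of $k_0$ entries, in order of decreasing modulus. The Euclidean norms of all blocks after the first sum to at most $\|w\|_1/\sqrt{k_0}$. Thus \eqref{eq:rip} implies
\begin{equation}\label{eq:shell}
\|\A_0(w)\|_\fro\le Cn\|w\|_2+CL\|w\|_1,\qquad
n\|w\|_2\le C\|\A_0(w)\|_\fro+CL\|w\|_1 .
\end{equation}

Let $P$ project onto the range of $J$. The first event and incoherence give
\[
\tfrac12\tr P\le\frac1N\sum_i\|Pa_i\|_2^2\le1.1\mu^2n,
\]
so $P$ has rank at most $r_0$. Theorem~\ref{thm:generic}, applied to $v=x^\sharp-x$, yields
\begin{equation}\label{eq:Phi}
\Phi(v)+\|\A(v)\|_*\le Cn^{3/2}\Delta/\sqrt s .
\end{equation}
This contains \eqref{eq:l1}.

For \eqref{eq:l2}, let $u$ keep the $h_0=\min\{k_0,\lfloor\delta n\rfloor\}$ entries of $v'$ of largest modulus. Note that
\[
|a_i^*a_j|^2=\langle X_i,X_j\rangle+\|a_i\|_2^2\|a_j\|_2^2/n .
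\]
Applying \eqref{eq:rip} to $|u|$ and to the coordinate vectors, we get
\[
\sum_{i\ne j}|u_iu_j|\,|a_i^*a_j|^2\le2\delta n^2\|u\|_2^2+1.21n\|u\|_1^2\le4\delta n^2\|u\|_2^2 .
\]
So Lemma~\ref{lem:kkt} applies, and
\begin{equation}\label{eq:l2split}
\|v\|_2\le\|v-u\|_2+\frac5n\|\A(v-u)\|_\fro+\frac5n\|E-J\|_\fro .
\end{equation}
Since $h_0^{-1/2}\le C(n^{-1/2}+L/n)$, the first term satisfies
\[
\|v-u\|_2\le\frac{\|v'\|_1}{\sqrt{h_0}}+\|v''\|_2\le\frac{C\Phi(v)}{n^{3/2}}+\frac{CL}{n}\|v\|_1 .
\]
For the second term, separate the trace and use \eqref{eq:shell}:
\[
\|\A(v-u)\|_\fro\le Cn\|v-u\|_2+CL\|v\|_1+\frac{\|\A(v)\|_*+1.1n\|v'\|_1}{\sqrt n}.
\]
Inserting these bounds, \eqref{eq:Phi} and \eqref{eq:l1} in \eqref{eq:l2split} proves \eqref{eq:l2}.

Finally, let $v=x^{\rm LS}-x$. Then $\|\A(v)\|_\fro\le2\|E\|_\fro$, and so $\|\A(v)\|_*\le2\sqrt n\|E\|_\fro$. The $\ell^1$-bound follows from \eqref{eq:lower}. The $\ell^2$-bound follows from the second inequality in \eqref{eq:shell}.
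\end{proof}

For Theorem~\ref{thm:adv} we absorb the largest errors into the interference. The next lemma shows that few other vectors become coherent when we do so.

\begin{lem}\label{lem:few}
There is an integer $C_0=C_0(\psi_2)$ such that the following holds with high probability. Let $1\le r\le k\le\min\{cn,nr/\log N\}$, let $U\subseteq\C^n$ be a subspace of dimension at most $r$, and let $H\subseteq[N]$ with $|H|\le k$. Let $P$ project onto $U+\operatorname{span}\{a_i:i\in H\}$. Then $\|Pa_i\|_2>\mu\|a_i\|_2$ for at most $C_0r$ indices $i\notin H$.
\end{lem}

\begin{proof}
Let $P_H$ project onto the span of the $a_i$ with $i\in H$. Then $P-P_H$ is a projection of rank at most $r$. Enlarge it to rank $r$, and approximate it by an element $\Pi$ of a fixed $\mu/4$-net of rank-$r$ projections. This net has at most $C^{nr}$ elements. On the event \eqref{eq:norms}, the inequality $\|Pa_i\|_2>\mu\|a_i\|_2$ implies
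\[
\|P_Ha_i\|_2+\|\Pi a_i\|_2>\mu\sqrt n/2 .
\]
Fix $H$ and $\Pi$, and condition on $(a_i)_{i\in H}$. For $i\notin H$ the displayed events are independent. If $k\le\mu^2n/32$, each has probability at most $e^{-cn}$ by \eqref{eq:HW}. The probability that $b=C_0r$ of them occur for some $H$ and $\Pi$ is thus at most
\[
(N+1)^k\,C^{nr}\,(Ne^{-cn})^b .
\]
Since $k\log N\le nr$, this is at most $e^{-nr}$ when $C_0$ is large. Sum over $r$ and $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
Choose $c$ so that $k\le h$ and $2k\le r_0$, and put $b=C_0r$. If $k<b$, the claim follows from \eqref{eq:l1} with $J=0$. Assume now that $k\ge b$.

Let $J$ be a best Hermitian approximation of $E$ of rank at most $r$, with range $U$. Let $v=x^\sharp-x$, with decreasing rearrangement $|v|_{(1)}\ge|v|_{(2)}\ge\cdots$. Define
\[
\Theta=\sigma_r(E)_*+\omega(x),\qquad t_m=n\sum_{mb<j\le h}|v|_{(j)} .
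\]

Fix $0\le m<\lfloor k/b\rfloor$, and let $H$ index $mb$ entries of $v$ of largest modulus. Let $P$ be the projection of Lemma~\ref{lem:few}, and let $I$ be its set of exceptional indices outside $H$. Then $|I|\le b$, so $n\|v_I\|_1\le t_m-t_{m+1}$. Set
\[
w=v-v_H-v_I,\qquad E_m=E-\A(v_H+v_I),\qquad J_m=J-\A(v_H).
\]
Both $x+w$ and $x+v_H+v_I$ are nonnegative, since each of their entries is an entry of $x$ or of $x^\sharp$. Optimality of $x^\sharp$ gives $\|E_m-\A(w)\|_*\le\|E_m\|_*$. Moreover, $J_m=PJ_mP$, the rank of $P$ is at most $r_0$, and $P$ is $\mu$-incoherent on the support of $w$. Theorem~\ref{thm:generic} therefore yields
\begin{equation}\label{eq:rec}
\Phi(w)\le3\kappa\big(\Theta+1.1n\|v_I\|_1\big)\le4\kappa(\Theta+t_m-t_{m+1}).
\end{equation}
The vector $w$ arises from $v$ by deleting at most $(m+1)b\le k$ entries. Hence
\begin{equation}\label{eq:dom}
t_{m+1}\le\Phi(w),\qquad\sigma_k(v)_1\le\|w\|_1\le\frac{\sqrt s}{n^{3/2}}\Phi(w).
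\end{equation}

With $\theta=4\kappa/(1+4\kappa)<1$, we conclude that $t_{m+1}\le\theta(t_m+\Theta)$. By induction, $t_m\le\theta^mt_0+4\kappa\Theta$. Theorem~\ref{thm:generic} with $P=0$ gives $t_0\le3\kappa(\|E\|_*+\omega(x))$. Now apply \eqref{eq:rec} and \eqref{eq:dom} with $m=\lfloor k/b\rfloor-1$, for which $\theta^m\le Ce^{-ck/r}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
For the first statement, condition on $E$. Let $J$ be a best Hermitian approximation of $E$ of rank at most $r$. Let $P$ project onto its range, and put $Q=\Id-P$. Define
\[
Z=\sgn(J)-\tau Q,\qquad\tau=\frac{\tr\sgn(J)}{\tr Q},\qquad\text{so that}\quad|\tau|\le\frac r{n-r}\le1-2\eta .
\]
Then $Z$ is a fixed traceless contraction.

Put $\epsilon=\eta/\kappa$, and define $\xi_i$ for this $Z$ as in the proof of Lemma~\ref{lem:upper}. By \eqref{eq:xi}, \eqref{eq:top} and \eqref{eq:entropy}, with probability at least $1-e^{-c_\eta n}$ we have
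\[
\max_i\xi_i\le\epsilon n,\qquad\|\xi\|_{[s]}\le\epsilon n^{3/2}.
\]
Use the first bound for $v'$ and \eqref{eq:pair} for $v''$. This gives $|\langle Z,\A(v)\rangle|\le\epsilon\Phi(v)$ for all $v$.

Now let $v=x^\sharp-x$ and $W=\A(v)$. Inequality \eqref{eq:pinch} used only optimality, so it holds here. Also
\[
\|J-PWP\|_*\ge\|J\|_*-\langle\sgn(J),W\rangle\ge\|J\|_*-\epsilon\Phi(v)-(1-2\eta)\|QWQ\|_* .
\]
Together, these give $2\eta\|QWQ\|_*\le2\sigma_r(E)_*+\epsilon\Phi(v)$. Theorem~\ref{thm:nsp}, applied to the fixed projection $Q$, shows that
\[
\Phi(v)\le\frac\kappa\eta\,\sigma_r(E)_*+\frac12\Phi(v)+\kappa\,\omega(x).
\]
This proves the first statement.

For the second, let $E=P$ and $Q=\Id-P$. By \eqref{eq:HW}, we have $\|Pa_1\|_2>\|Qa_1\|_2$ with the required probability. The right derivative of $t\mapsto\|P-tA_1\|_*$ at zero equals
\[
-\tr(PA_1)+\|QA_1Q\|_*=-\|Pa_1\|_2^2+\|Qa_1\|_2^2<0 .
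\]
Thus $x+te_1$ has a smaller residual than $x$ for small $t>0$, whatever $x$ is.
\end{proof}

\section{Optimality of the Noise Terms}\label{sec:opt}

For $s$-sparse $x$, $s\ge n$ and $\|E\|_\fro\le1$, Theorem~\ref{thm:main} with $J=0$ bounds the $\ell^p$-error by $C\rho_p$, where
\[
\rho_1=\frac{\sqrt s}{n},\qquad\rho_2=\frac1n+\frac{\sqrt s\,L}{n^2}.
\]

\begin{prop}
Let the $a_i$ be standard complex Gaussian vectors, and let $n\le s\le cn^2/L$. With probability at least $0.9$ the following holds. For every decoder $\mathcal D$ and each $p\in\{1,2\}$, there are an $s$-sparse $x\ge0$ and an $E$ with $\|E\|_\fro\le1$ such that
\[
\|\mathcal D(\A(x)+E)-x\|_p\ge c\rho_p .
\]
\end{prop}

\begin{proof}
Condition on $a_1$, with $\|a_1\|_2^2\le1.1n$, and put $q=a_1/\|a_1\|_2$. For $i\ge2$ write $a_i=g_iq+b_i$ with $b_i\perp q$. The $|g_i|^2$ are independent standard exponential variables, independent of the $b_i$.

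The expected number of indices with $|g_i|^2\in[1+L/2,\,2+L/2]$ is at least $cn\sqrt N\ge cn^2$. By Chernoff's inequality, with high probability we can choose a set $S$ of $s-1$ such indices, and a set $S'$ of $s-1$ indices with $|g_i|^2\le1$. Make this choice depend only on the $g_i$. Then
\[
\nu=\sum_{i\in S}|g_i|^2-\sum_{i\in S'}|g_i|^2\ge(s-1)L/2 .
\]
The vectors $y=\mathbf 1_S$ and $z=\mathbf 1_{S'}+\nu\|a_1\|_2^{-2}e_1$ are nonnegative and $s$-sparse. They satisfy
\[
\|y-z\|_1\ge s,\qquad\|y-z\|_2\ge c(\sqrt s+sL/n).
\]
Since $|S|=|S'|$,
\[
\A(y-z)=\sum_{i\in S\cup S'}\pm\big(g_iqb_i^*+\bar g_ib_iq^*+b_ib_i^*-(\Id-qq^*)\big),
\]
with the plus sign on $S$. Given the $g_i$, the summands are independent and centered. Each has expected squared Frobenius norm $2|g_i|^2(n-1)+(n-1)^2\le3n^2$. By Markov's inequality, $\|\A(y-z)\|_\fro\le11n\sqrt s$ with probability at least $0.95$.

Divide $y$ and $z$ by $11n\sqrt s$. The observation $\A(y)$ now arises both from $y$ without noise and from $z$ with noise of Frobenius norm at most one. On one of these two inputs, any decoder has error at least $\|y-z\|_p/2\ge c\rho_p$.
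\end{proof}

\appendices

\section{Hanson--Wright Inequality and Other Known Tools}\label{app:tools}

\emph{Quadratic forms.} Let $g$ be a vector of any length with entries as in Model~\ref{model}. For every fixed complex matrix $Z$ and all $t\ge0$,
\begin{equation}\label{eq:HW}
\PP\big[|g^*Zg-\tr Z|>t\big]\le4\exp\Big(-c\min\Big\{\frac{t^2}{\|Z\|_\fro^2},\frac t{\|Z\|_\op}\Big\}\Big).
\end{equation}
See \cite[Theorem 1.1 and Section 3.1]{RV13}.

\emph{Nets.} Every subset of the unit ball of a real normed space of dimension $m$ contains an $\epsilon$-net with at most $(1+2/\epsilon)^m$ points. We apply this to $\C^{n\times r}$ with the operator norm. A projection of rank $r$ is $VV^*$ for an isometry $V$, so these projections have a $2\epsilon$-net of size at most $(1+2/\epsilon)^{2nr}$. A contraction of rank at most $r$ is $V_1V_2^*$ for two contractions in $\C^{n\times r}$. These matrices therefore have a $2\epsilon$-net of size at most $(1+2/\epsilon)^{4nr}$.

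\emph{Sample covariance.} A real $N\times m$ matrix with independent, centered, isotropic subgaussian rows has smallest singular value at least $\sqrt N-C(\sqrt m+t)$, with probability at least $1-2e^{-t^2}$ \cite[Theorem 4.6.1]{Ver}. Take the rows $\sqrt2(\re a_i,\operatorname{Im}a_i)$, with $m=2n$ and $t=\sqrt n$. Since $N\ge n^2$, we get $N^{-1}\sum_iA_i\succeq\frac12\Id$ with high probability.

\emph{Restricted isometries.} We use the following case of \cite[Theorem 3.3]{ALPT}. Let $V_1,\dots,V_N\in\R^m$ be independent, with $\E\|V_i\|_2^2=m$. Suppose that their marginals in unit directions have $\psi_1$-norm at most $\psi$. Let $k\le\min\{m,N\}$, $t=\sqrt{k/m}$ and $\vartheta\in(0,1)$. Then the restricted isometry constant of order $k$ of $m^{-1/2}(V_1|\cdots|V_N)$ is at most
\[
C(\psi+2)^2\,t\log\frac{eN}{kt}+\vartheta,
\]
except on an event of probability at most
\[
C\exp\Big(-c\sqrt k\log\frac{eN}{kt}\Big)+2\,\PP\Big[\max_i\big|\|V_i\|_2^2/m-1\big|\ge\vartheta\Big].
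\]

We derive \eqref{eq:rip} from it in the same way as \cite{FJ,JJ}. Regard the $X_i$ as vectors in the real space of Hermitian matrices, so that $m=n^2$. By \eqref{eq:HW}, $\psi\le C$. Also $\|X_i\|_\fro^2=(1-1/n)\|a_i\|_2^4$ has mean $n^2(1+O(1/n))$. Rescaling each $X_i$ by a factor $1+O(1/n)$ thus gives the required normalization. With $\vartheta=\delta/4$, the last probability is at most $e^{-cn}$ by \eqref{eq:HW}.

For $k=k_0$ we have $\log(eN/(kt))=L+3\log(1/t)$, and $t$ is a small constant multiple of $1/L$. The restricted isometry constant is therefore at most $\delta/2$, and the first probability is at most $e^{-cn}$. Undoing the rescaling gives \eqref{eq:rip}.

\section{Small-Ball Probabilities for the Nuclear Norm}\label{app:small}

\begin{lem}\label{lem:sv}
Let $G\in\C^{n\times N}$ have entries as in Model~\ref{model}, and let $\alpha\in(0,1]$. Let $D_1\in\C^{n\times n}$ and $D_2\in\C^{N\times N'}$ be fixed, with $\|D_l\|_\fro=1$ and $\|D_l\|_\op^2\le1/(\alpha n)$ for $l=1,2$. There is $c_\alpha>0$, depending only on $\alpha$ and $\psi_2$, such that for $n\ge1/c_\alpha$ and $k=\lceil c_\alpha n\rceil$,
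\[
\PP\big[\lambda_k(D_1GD_2)<1/\sqrt{8n}\,\big]\le8e^{-c_\alpha n^2}.
\]
\end{lem}

\begin{proof}
Put $M=D_1GD_2$, and let $\Pi$ be a fixed projection of rank $k\le\alpha n/4$. Then $\|(\Id-\Pi)M\|_\fro^2$ is a positive-semidefinite quadratic form in the entries of $G$. Its matrix has trace $\|(\Id-\Pi)D_1\|_\fro^2\in[3/4,1]$ and operator norm at most $(\alpha n)^{-2}$. Its squared Frobenius norm is therefore at most $(\alpha n)^{-2}$ as well.

By \eqref{eq:HW}, we have $\|(\Id-\Pi)M\|_\fro^2\ge1/2$ except with probability $4e^{-c\alpha^2n^2}$. The same bound applies to the event $\|M\|_\fro^2\le2$. If $c_\alpha$ is small, we can take a union bound over a $1/4$-net of at most $17^{2nk}$ projections. On the resulting event, every projection $\Pi$ of rank $k$ satisfies
\[
\|(\Id-\Pi)M\|_\fro\ge\frac1{\sqrt2}-\frac{\sqrt2}4=\frac1{\sqrt8}.
\]
Choosing $\Pi$ from the singular value decomposition of $M$ gives $n\lambda_k(M)^2\ge\sum_{j>k}\lambda_j(M)^2\ge1/8$.
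\end{proof}

\begin{lem}\label{lem:small}
For every fixed projection $Q$ of rank at least $n/2$ and every fixed $v\in\R^N$,
\[
\PP\big[\|Q\A(v)Q\|_*<cn^{3/2}\|v''\|_2\big]\le e^{-cn^2}.
\]
\end{lem}

\begin{proof}
We may assume $v''\ne0$. Put $w_i=\min\{|v_i|,|v|_{(h)}\}$, where $|v|_{(h)}$ is the $h$-th largest modulus. Scale $v$ so that $\|w\|_2=1$. Then $\|w\|_\infty^2\le1/h$ and $\|v''\|_2\le1$.

Let $\Pi$ be the coordinate projection onto the $\lfloor n/4\rfloor$ coordinates where the diagonal of $Q$ is largest. Then $\|Q\Pi\|_\fro^2\ge n/10$. Let $Q_1$ project onto the intersection of the range of $Q$ with the kernel of $\Pi$. Its rank is at least $n/4$.

With $A=(a_1|\cdots|a_N)$, define $T=\diag(v)A^*Q_1$. Then
\[
Q\A(v)Q_1=Q\Pi AT+Q(\Id-\Pi)AT .
\]
The matrix $T$ and the second summand depend only on $(\Id-\Pi)A$, which is independent of $\Pi A$.

We have $T^*T\succeq Q_1A\diag(w)^2A^*Q_1$. Apply Lemma~\ref{lem:sv} with $D_1=Q_1/\|Q_1\|_\fro$ and $D_2=\diag(w)$. Except with probability $e^{-cn^2}$, we obtain $\lambda_k(T)\ge1/6$ for a fixed $k\ge cn$. Condition on a value of $(\Id-\Pi)A$ with this property. There is then an isometry $V\in\C^{N\times k}$ with $TT^*\succeq VV^*/36$. Hence $\|MT\|_*\ge\|MV\|_*/6$ for every $M$.

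Let $p$ be the conditional probability that $\|Q\A(v)Q_1\|_*<t$. Subtracting two independent copies of $\Pi A$ removes the second summand, and so
\[
p^2\le\PP\big[\sqrt2\,\|Q\Pi GV\|_*<12t\big].
\]
Here $G$ is the difference of two fresh copies of $A$, divided by $\sqrt2$. It satisfies Model~\ref{model} with $\sqrt2\psi_2$ in place of $\psi_2$.

Apply Lemma~\ref{lem:sv} again, now with $D_1=Q\Pi/\|Q\Pi\|_\fro$ and $D_2=V/\sqrt k$. Except with probability $e^{-cn^2}$, the matrix $Q\Pi GV$ has at least $cn$ singular values of size at least $\sqrt{k/80}$. Thus $p\le e^{-cn^2}$ when $t$ is a sufficiently small multiple of $n^{3/2}$. The claim follows because $\|Q\A(v)Q\|_*\ge\|Q\A(v)Q_1\|_*$.
\end{proof}

\end{document}
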